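\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\DA}{D_{\mathrm{ARL}}}
\newcommand{\De}{D_{\mathrm{e}}}
\newcommand{\mtr}{m_{\mathrm{tr}}}
\newcommand{\mlog}{m_{\log}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Trained tests and the minimax delay under ARL control}
\author{Claude}
\date{Autonomous unpublished manuscript}
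\maketitle

\begin{abstract}
Weak e-detectors represent all alarm times with average run length (ARL) at least $b$, but the representation does not say how quickly such alarms can detect a change. We characterize the optimal Lorden delay under ARL control alone, at every $b$, for i.i.d.\ data with composite pre-change and post-change classes. The characterization is sharp up to a universal constant in Gaussian location models of any dimension. It is sharp up to a logarithmic factor on finite alphabets and for pre-change classes of bounded $\chi^2$-radius. It is stated in terms of \emph{trained tests}, which are fixed-sample tests that may consult a pre-change training sample. In Gaussian models with a known post-change mean, it reduces to a formula involving only ordinary tests. The resulting minimax rates differ polynomially from those of e-detectors. For polynomially large $b$, and up to logarithms, detecting that two streams on $N$ symbols no longer share a law takes delay $N^{3/5}$ under ARL control and $N^{2/3}$ with an e-detector. For leaving a suitable total-variation ball, the rates are $N^{2/3}$ and $N$.
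\end{abstract}

\noindent\textbf{Keywords:} average run length; change detection; composite null; e-detector; minimax rate; reverse hypercontractivity.

\section{Introduction}

To understand an error criterion, one wants to know which procedures satisfy it and how well the best of them performs. \citet{ramdas2026a} answered the first question for two false-alarm criteria. The alarm times $T$ with ARL at least $b$ are the level-$b$ crossings of \emph{weak} e-detectors. The level-$b$ crossings of the original, or \emph{strong}, e-detectors of \citet{shin2024} are the alarm times that obey the optional-horizon inequality
\begin{equation}\label{eq:ohi}
P(T\leq\sigma)\leq \E_P[\sigma]/b
\end{equation}
for all stopping times $\sigma$ and all pre-change laws $P\in\cP$.

For strong e-detectors and i.i.d.\ data, the second question has a simple answer. Within a factor of three, the least worst-case delay is the least sample size $m$ at which $\cP$ can be tested against the post-change class $\cQ$ with power $1/2$ and size $m/b$ (Proposition~\ref{prop:strong}).

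This reduction fails for ARL control. \citet{ramdas2026b,ramdas2026c} constructs composite classes that cannot be tested at any sample size, yet admit ARL $b$ with delay at most two. These examples leave open what replaces the testing complexity, and whether standard models are affected. We therefore ask:

\begin{quote}
When the pre-change law is unknown, what is the smallest detection delay compatible with ARL control alone?
\end{quote}

Our answer uses \emph{trained tests}. A trained test sees $n$ training observations and $m$ fresh ones. It must have power at least $1/2$ on the fresh observations whatever the training sample is. Its size is computed with both samples drawn from the same pre-change law. Write $\alpha(n,m;\cP')\leq h$ if some trained test has size at most $h$ throughout $\cP'$. Let $\mtr(b)$ be the least $m\in\N$ for which there is a cover $\cP=\bigcup_{s\geq1}\cP_s$ with
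\begin{equation}\label{eq:cover}
\alpha(jm,m;\cP_s)\leq \frac sj
\qquad\text{for all integers } s<j\leq \frac{2^s b}{m}.
\end{equation}
Thus a detector may spend $s$ blocks learning about the pre-change law before its tests become useful. In return, the tests must keep improving until time $2^sb$.

Theorem~\ref{thm:main} shows that the optimal delay under ARL control, $\DA(b)$, satisfies
\[
\frac{c\,\mtr(b)}{\Lambda}\leq \DA(b)\leq C\,\mtr(b).
\]
The upper bound holds for all classes. The lower bound holds with $\Lambda=1$ for arbitrary sets of Gaussian means in any dimension. It holds with $\Lambda=1+K+\log\DA(b)$ when $\cP$ has radius $K$ in order-two R\'enyi divergence, and $K\leq\log N$ on an alphabet of size $N$. No bound on the divergence between $\cQ$ and $\cP$ is needed. Some assumption is necessary for the lower bound (Example~\ref{ex:label}).

In Gaussian models with a known post-change mean, training can be eliminated. Condition \eqref{eq:cover} may then be replaced by the existence of ordinary tests on $jm$ observations with size $(s/j)^j$ (Theorem~\ref{thm:gauss}). Table~\ref{tab:rates} lists three sets of minimax rates that follow from these results.

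\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Before the change & After the change & ARL alone & Strong e-detectors\\
\midrule
$N(\theta,I_p)$ with $\|\theta\|=1$ & $N(0,I_p)$ & $\log b+p^{1/3}$ & $\log b+\sqrt{p\log b}$\\
Two streams with equal laws & Separated laws & $N^{3/5}$ & $N^{2/3}$\\
Close to uniform & Far from uniform & $N^{2/3}$ & $N$\\
\bottomrule
\end{tabular}
\caption{Minimax Lorden delays. The first row holds up to constants for $b\geq\max(p,2)$. The other rows concern $N$ symbols and hold up to logarithmic factors, for the fixed separations of Theorem~\ref{thm:discrete} and $b\geq N^2$ polynomial in $N$.}
\label{tab:rates}
\end{table}

\paragraph{Resampling.}
The difficulty lies in the lower bound. A rule can owe its whole ARL to an exponentially rare set of sample paths, so its behavior on typical data may be uninformative. We feed the rule a randomly resampled version of the stream. A reverse hypercontractive inequality then shows that survival with probability $e^{-s}$ on average implies survival with probability $e^{-O(\Lambda s)}$ on \emph{typical} data, over horizons polynomial in the delay. The hazards of the resampled rule are the required tests.

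Section~\ref{sec:background} gives conventions and earlier work. Section~\ref{sec:resample} proves the resampling inequality, and Section~\ref{sec:main} proves the characterization. Sections~\ref{sec:gauss} and~\ref{sec:discrete} treat Gaussian models and finite alphabets. Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Background, notation, and related work}\label{sec:background}

\subsection{Rules and delays}

Let $\cP$ and $\cQ$ be nonempty classes of laws on a measurable space $\cX$. Observations are independent, with law $P\in\cP$ before the change and $Q\in\cQ$ after it. We also write $P$ and $\E_P$ for the corresponding product laws and expectations. Throughout, $b\geq1$. The positive constants $c,C$ may change from line to line and are universal except in Section~\ref{sec:discrete}. The notation $x\asymp y$ means $cy\leq x\leq Cy$.

A possibly randomized rule $T$ is described by its measurable survival functions
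\[
S_n(x_1,\ldots,x_n)=\Pr(T>n\mid x_1,\ldots,x_n),\qquad 1=S_0\geq S_1\geq\cdots.
\]
Its \emph{delay} is the least $d\in[1,\infty]$ such that
\begin{equation}\label{eq:delay}
\sum_{j\geq0}\E_Q[S_{n+j}(x,Z_1,\ldots,Z_j)]\leq d\,S_n(x)
\qquad(n\geq0,\ x\in\cX^n,\ Q\in\cQ).
\end{equation}
This is the criterion of \citet{lorden1971}, with all histories in place of almost all. The difference does not affect optimal values when $\cQ$ is separable in total variation, as it is in all our examples. In that case the histories violating \eqref{eq:delay} for some $Q$ form a measurable set that is null under every $P\in\cP$, and the rule can be stopped on reaching it.

Let $\DA(b)$ be the infimum of the delay over rules with $\inf_{P\in\cP}\E_P[T]\geq b$. Let $\De(b)$ be the infimum over rules satisfying \eqref{eq:ohi}. By \citet{ramdas2026a}, these are the optimal delays of weak and strong e-detectors at level $b$.

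\subsection{Trained tests and strong e-detectors}

A \emph{trained test} is a measurable $\chi:\cX^n\times\cX^m\to[0,1]$ with
\[
\E_Q[\chi(y,Z_1,\ldots,Z_m)]\geq\tfrac12\qquad(y\in\cX^n,\ Q\in\cQ).
\]
Its size at $P$ is $\E_P[\chi]$. As above, $\alpha(n,m;\cP')\leq h$ asserts that such a test exists with size at most $h$ on $\cP'$. The case $n=0$ gives ordinary tests, for which we write $\beta(m;\cP')\leq h$.

\begin{lemma}[Squaring]\label{lem:square}
If $\alpha(n,m;\cP')\leq h$, then $\alpha(6n,6m;\cP')\leq3h^2$. Hence $\alpha(6^tn,6^tm;\cP')\leq(3h)^{2^t}$ for every $t\in\N$.
\end{lemma}

\begin{proof}
Evaluate six copies of the test on disjoint data and use $1-\prod_{i=1}^3(1-\chi_{2i-1}\chi_{2i})$. Given the training data, its power is at least $1-(3/4)^3>1/2$. Its size is at most $3h^2$.
\end{proof}

The next statement is a version of Lorden's reduction from detection to testing.

\begin{proposition}[Strong e-detectors and testing]\label{prop:strong}
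Let $m_0$ be the least $m$ with $\beta(m;\cP)\leq m/b$. Then $m_0/3\leq\De(b)\leq3m_0$.
\end{proposition}

\begin{proof}
Suppose $T$ satisfies \eqref{eq:ohi} and has delay $d$, and put $m=\lceil2d\rceil\leq3d$. The test $1-S_m$ has size at most $m/b$ and power at least $1/2$.

Conversely, divide time into blocks of length $m_0$. Ignore the first block, apply the test to each later block, and stop at the first rejection. The delay is at most $3m_0$. Block $j+1$ is independent of $\{\sigma>jm_0\}$, so
\[
P(T\leq\sigma)\leq\frac{m_0}{b}\sum_{j\geq1}P(\sigma>jm_0)\leq\frac{\E_P[\sigma]}b.\qedhere
\]
\end{proof}

\subsection{Related work}

For two known laws, CUSUM is exactly optimal under ARL control \citep{moustakides1986}. For a fixed composite class, \citet{ramramdas2026} prove the asymptotic lower bound $\log b/\inf_P\mathrm{KL}(Q\|P)$ as $b\to\infty$ and attain it for bounded means. That expression is $O(\log b)$ in every row of Table~\ref{tab:rates}, so it does not capture the dependence on $p$ or $N$.

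\citet{mei2008} warned that a large ARL can coexist with frequent early alarms. \citet{ramdas2026a} asks whether the gap between weak and strong e-detectors yields detection power, and gives a chart that gains initial power but has a worse Lorden delay. \citet{ramdas2026b} characterizes detectability and first-order delay after adding the fixed-horizon condition $P(T\leq n)\leq n/b$. That paper and \citet{ramdas2026c}, the work closest to ours, show by example that ARL control alone is a different problem. Their detector guesses the pre-change law and compensates for wrong guesses with very long runs. Our upper bound extends this device from guessing to learning.

Gaussian reverse hypercontractivity is due to \citet{borell1982}, and \citet{mossel2013} develop a general theory. \citet{liu2020} use it for converses in information theory, with noise drawn from a reference measure. Lemma~\ref{lem:general} combines such noise with a random choice between two observations. We also use exponential weighting \citep{vovk1990} and online-to-batch conversion \citep{littlestone1989}. Tradeoffs between training and test sample sizes appear in \citet{bv2015} and \citet{gerber2024}.

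\section{Resampling and rare survival}\label{sec:resample}

A resampling kernel $\kappa$ turns two observations into one random observation. For $F$ on $\cX^n$, let $\kappa^nF$ be the function on $\cX^{2n}$ obtained by applying $\kappa$ independently to $n$ consecutive pairs and averaging $F$ over the outputs. We work under one of two assumptions.

\begin{itemize}
\item[(G)] Every law in $\cP\cup\cQ$ has the form $N(\theta,I_p)$. We then use the kernel $\kappa(x,x')=N((x+x')/2,\,I_p/2)$.
\item[(R)] There are a law $R$ and $K<\infty$ such that $P\ll R$ and $\E_R[(dP/dR)^2]\leq e^K$ for every $P\in\cP$. For $0<\gamma\leq1/4$ we use the kernel
\[
\kappa_\gamma(x,x')=(1-\gamma)\frac{\delta_x+\delta_{x'}}2+\gamma R.
\]
\end{itemize}

Assumption (R) places no restriction on $\cQ$. On a finite alphabet it holds with $R$ uniform and $K=\log|\cX|$. If the two inputs are i.i.d.\ from $Q\in\cQ$, the output law is $Q$ under (G) and is at least $(1-\gamma)Q$ under (R).

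Let $U_\rho$ be the Gaussian noise operator with correlation $\rho$. Borell's inequality states that $\|U_\rho F\|_q\geq\|F\|_{q'}$ for $F\geq0$, $q<q'<1$, and $\rho^2\leq(1-q')/(1-q)$. Under (G), after centering and scaling, $\kappa^n$ is $U_\rho$ with $\rho^2=1/2$. Take $q'=-q=1/3$. For every $P=N(\theta,I_p)$ and every $F:\cX^n\to[0,1]$ of positive mean, we obtain
\begin{equation}\label{eq:borell}
\E_P\bigl[(\kappa^nF)^{-1/3}\bigr]\leq\frac1{\E_P[F]},
\qquad
\E_P[-\log\kappa^nF]\leq3\log\frac1{\E_P[F]}.
\end{equation}
The second inequality follows from the first by Jensen's inequality. Here is its counterpart under (R).

\begin{lemma}[Resampling inequality]\label{lem:general}
Under \textup{(R)}, for $P\in\cP$ and measurable $F:\cX^n\to[0,1]$,
\[
\E_P[-\log\kappa_\gamma^nF]\leq
6\Bigl(K+3\log\frac1\gamma\Bigr)\Bigl(\log\frac1{\E_P[F]}+3\gamma n\Bigr).
\]
\end{lemma}

\begin{proof}
Put $L=K+3\log(1/\gamma)\geq1$ and $\lambda=1/(6L)$. We prove
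\begin{equation}\label{eq:tensor}
\lambda\,\E_P[\log\kappa_\gamma^nF]\geq\log\E_P[F^\lambda]-3\gamma n
\end{equation}
for $F$ bounded away from zero and infinity. The lemma follows by applying this to $F+\eta$, letting $\eta\downarrow0$, and using $F^\lambda\geq F$.

First let $n=1$. Put $\delta=\gamma\E_R[F]$ and $f=\min(F+\delta,e^L\delta)$. Then $\delta\leq f\leq e^L\delta$ and
\begin{equation}\label{eq:floor}
\kappa_\gamma F(x,x')\geq(1-\gamma)\frac{f(x)+f(x')}2.
\end{equation}
By Cauchy--Schwarz, $\E_P[\sqrt F]\leq e^{K/2}\sqrt{\delta/\gamma}$. Therefore
\[
\E_P[F^\lambda\1\{F>e^L\delta\}]
\leq(e^L\delta)^{\lambda-1/2}\,\E_P[\sqrt F]
\leq e^{1/6}\gamma\delta^\lambda.
\]
Since $F\leq f$ on the complementary event,
\begin{equation}\label{eq:trunc}
\E_P[F^\lambda]\leq(1+2\gamma)\E_P[f^\lambda].
\end{equation}

The function $g=\log f$ has oscillation at most $L$. Integrating $\tanh u\geq u/(1+u)$ over $u\geq0$ gives $\log\cosh(v/2)\geq v^2/(8+4|v|)$, which is at least $v^2/(12L)$ for $|v|\leq L$. Hence
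\begin{align*}
\E_P\log\frac{f(X)+f(X')}2
&=\E_P[g]+\E_P\log\cosh\frac{g(X)-g(X')}2\\
&\geq\E_P[g]+\lambda\Var_P(g)
\geq\frac1\lambda\log\E_P[f^\lambda].
\end{align*}
The last step uses $e^u\leq1+u+u^2$ for $|u|\leq1$. Combining this with \eqref{eq:floor}, \eqref{eq:trunc}, and $\lambda\log(1-\gamma)\geq-\gamma$ proves \eqref{eq:tensor} for $n=1$.

For the induction step, let $H(x,y)=\kappa_\gamma^{n-1}[F(x,\cdot)](y)$. Apply the case $n=1$, then convexity of $w\mapsto\log\E[e^w]$, and then the induction hypothesis:
\begin{align*}
\lambda\,\E_P[\log\kappa_\gamma^nF]
&\geq\E_Y\log\E_X[H(X,Y)^\lambda]-3\gamma\\
&\geq\log\E_X\exp\bigl(\lambda\,\E_Y\log H(X,Y)\bigr)-3\gamma
\geq\log\E_P[F^\lambda]-3\gamma n.\qedhere
\end{align*}
\end{proof}

The multiplier in the lemma is only logarithmic in $1/\gamma$. This lets us take $\gamma$ of order $1/n$.

\section{The optimal delay under ARL control}\label{sec:main}

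We pass between \eqref{eq:cover} and ARL control through a third condition.

\begin{definition}[Logarithmic false-alarm budget]
A \emph{scheme} with block length $m$ is a sequence of trained tests $\psi_j:\cX^{(j-1)m}\times\cX^m\to[0,1]$, $j\geq1$. Put $A_k(P)=\sum_{j\leq k}\E_P[\psi_j]$. The scheme \emph{meets the logarithmic budget} at scale $b$ if, for every $P\in\cP$, there is $k\in\N$ with
\begin{equation}\label{eq:budget}
A_k(P)\leq\log(km/b).
\end{equation}
Let $\mlog(b)$ be the least block length of such a scheme.
\end{definition}

Here $A_k(P)$ is the expected number of false rejections in $k$ blocks when the scheme is never stopped.

\begin{theorem}[Characterization of the ARL-optimal delay]\label{thm:main}
For all $\cP$, $\cQ$, and $b\geq1$,
\begin{equation}\label{eq:easy}
\DA(b)\leq5\,\mlog(b),\qquad \mlog(b)\leq768\,\mtr(b).
\end{equation}
Moreover,
\begin{equation}\label{eq:hard}
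\mtr(b)\leq C\Lambda\,\DA(b),
\end{equation}
where $\Lambda=1$ under \textup{(G)} and $\Lambda=1+K+\log\DA(b)$ under \textup{(R)}.
\end{theorem}

The proof uses two elementary conversions.

\begin{lemma}[Hazards and averages]\label{lem:convert}
\textup{(a)} Let $1=G_0\geq G_1\geq\cdots\geq0$, where $G_j$ is a function of the first $j$ blocks. Suppose $\E_Q[G_j(y,\cdot)]\leq G_{j-1}(y)/2$ for every history $y$ of $j-1$ blocks and every $Q\in\cQ$. Then there is a scheme with $A_k(P)\leq\E_P[-\log G_k]$ for all $k$ and $P$.

\textup{(b)} If a scheme with block length $m$ has $A_k\leq kh$ on $\cP'$, then $\alpha(km,m;\cP')\leq h$.
\end{lemma}

\begin{proof}
For (a), take $\psi_j=1-G_j/G_{j-1}$, with $\psi_j=1$ where $G_{j-1}=0$, and use $1-u\leq-\log u$. For (b), take $\chi(y,z)=k^{-1}\sum_{j\leq k}\psi_j(y_1,\ldots,y_{(j-1)m},z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
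\emph{From the budget to ARL control.}
Given a scheme with block length $m$, stop at the end of block $j$ with probability $1-e^{-\psi_j}$. By convexity, every trained test satisfies
\begin{equation}\label{eq:exp}
\E_Q[e^{-\chi(y,\cdot)}]\leq1-(1-e^{-1})/2<0.69.
\end{equation}
Thus the delay is at most $m+m/0.31\leq5m$. With $k$ as in \eqref{eq:budget}, Jensen's inequality gives
\[
\E_P[T]\geq km\,\E_P\bigl[e^{-\psi_1-\cdots-\psi_k}\bigr]\geq km\,e^{-A_k(P)}\geq b.
\]

\emph{From the cover to the budget.}
Suppose \eqref{eq:cover} holds. Put $\ell=64$ and use blocks of length $M=12\ell m$. Whenever $i\geq1$ and $i\ell\leq2^sb/m$, Lemma~\ref{lem:square} gives a trained test $\chi_{s,i}$ with $6i\ell m$ training and $6m$ fresh observations, whose size on $\cP_s$ is at most $\min\{1,(2s/(i\ell))^2\}$. For larger $i$, put $\chi_{s,i}=1$.

In block $i+1$, evaluate $\chi_{s,i}$ on two disjoint sets of fresh observations, using earlier blocks for training. Let $V_{s,i+1}$ be the sum of the two values, and let $V_{s,1}=1$. Define
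\[
G_k=\sum_{s\geq1}\frac12\Bigl(\frac23\Bigr)^s\exp\Bigl(-\sum_{i\leq k}V_{s,i}\Bigr).
\]
By \eqref{eq:exp} and $0.69^2<1/2$, Lemma~\ref{lem:convert}(a) applies. For $P\in\cP_s$, take $k=\lceil2^sb/(\ell m)\rceil$ and retain only term $s$ in $G_k$. Then
\begin{align*}
A_k(P)&\leq\log2+s\log\tfrac32+1+2\int_0^\infty\min\Bigl\{1,\Bigl(\frac{2s}{\ell u}\Bigr)^2\Bigr\}\,du\\
&=\log(2e)+s\bigl(\log\tfrac32+\tfrac18\bigr)
\leq\log(12\cdot2^s)\leq\log(kM/b).
\end{align*}
This proves \eqref{eq:easy}.

\emph{From ARL control to the cover.}
Let $T$ have ARL at least $b$ and delay $d\leq2\DA(b)$. Put $m=\lceil4d\rceil$ and
\[
\cP_s=\{P\in\cP:P(T>2^{s-2}b)\geq4^{-s}\}.
\]
These classes cover $\cP$. Indeed, a law in none of them would satisfy
\[
\E_P[T]\leq b/2+\sum_{s\geq1}2^{s-2}b\,4^{-s}=3b/4.
\]

By \eqref{eq:delay} and monotonicity, $\E_Q[S_{n+m}(x,\cdot)]\leq S_n(x)/4$. Suppose $Q'\geq(1-\gamma)Q$ with $\gamma\leq1/(4m)$. Since $S_n-S_{n+m}\geq0$,
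\[
\E_{Q'}[S_n(x)-S_{n+m}(x,\cdot)]\geq(1-\gamma)^m\,\tfrac34S_n(x)\geq\tfrac12S_n(x).
\]
Integrating over the resampled history $x$ shows that $G_j=\kappa^{jm}S_{jm}$ satisfies Lemma~\ref{lem:convert}(a), with block length $2m$. This holds for the Gaussian kernel under (G), and for $\kappa=\kappa_\gamma$ with $\gamma\leq1/(4m)$ under (R).

Put $\Lambda_0=1$ under (G) and $\Lambda_0=K+\log m$ under (R), so that $1\leq\Lambda_0\leq C\Lambda$. Fix $s$ and $k$ with
\[
km\leq2^{s-2}b,\qquad z:=k/(\Lambda_0s)\geq4.
\]
Under (R), choose $\gamma=s/(km)\leq1/(4m)$. Every $P\in\cP_s$ has $\E_P[S_{km}]\geq4^{-s}$. Hence \eqref{eq:borell} or Lemma~\ref{lem:general} gives
\[
\frac1k\E_P[-\log G_k]\leq\frac{Cs}{k}\Bigl(\Lambda_0+\log\frac ks\Bigr)
\leq\frac{C(2+\log z)}z\leq Cz^{-2/3}.
\]
By Lemmas~\ref{lem:convert} and~\ref{lem:square}, there is a universal $C_1\geq4$ with
\[
\alpha(12mk,12m;\cP_s)\leq(C_1/z)^{4/3}.
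\]
Now set $\ell=\lceil C_1\Lambda_0\rceil$ and $M=12m\ell$. If $s<j\leq2^sb/M$, then $k=j\ell$ meets both conditions above, and $z\geq C_1j/s$. Therefore $\alpha(jM,M;\cP_s)\leq(s/j)^{4/3}\leq s/j$. Since $M\leq C\Lambda\DA(b)$, this proves \eqref{eq:hard}.
\end{proof}

In applications, upper bounds come from \eqref{eq:cover}. Lower bounds come from the following consequence of the budget.

\begin{lemma}[How much training is affordable]\label{lem:lower}
Let $m=\mlog(b)$, let $r\in\N$, and let $\cP'\subseteq\cP$ be nonempty. Suppose that every ordinary test on $m$ observations with power at least $1/2$ has size at least $e^{-r}$ at each $P\in\cP'$. Then $b\leq me^r$. If also $b\geq16rm$, then $\alpha(16rm,m;\cP')\leq1/8$.
\end{lemma}

\begin{proof}
Fix a scheme meeting the budget. For $P\in\cP'$, take $k$ as in \eqref{eq:budget} and write $A=A_k(P)$. Conditioning on the training data gives $A\geq ke^{-r}$, so
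\[
e^A\leq km/b\leq(m/b)Ae^r.
\]
Since $A\leq e^{A/2}$, this yields $b\leq me^r$, and also $A\leq2r$ when $m\leq b$. If $b\geq16rm$, then $k\geq b/m\geq16r$. Thus $A_{16r}\leq2r$ throughout $\cP'$, and Lemma~\ref{lem:convert}(b) applies.
\end{proof}

\begin{example}[The frozen-bit model]
In the example of \citet{ramdas2026c}, $Q$ is an infinite row of fair bits and $P_i$ fixes bit $i$ at one. Assumption (R) holds with $R=Q$ and $K=\log2$. Take $\cP_s=\{P_s\}$ and reject when bit $s$ is zero. This gives $\mtr(b)=1$ for every $b$, although $\cP$ as a whole is untestable.
\end{example}

\begin{example}[An assumption is needed]\label{ex:label}
Let $b\geq4$ and keep the same $Q$. Under $P_i$, an observation is the label $i$ with probability $b^{-2}$. Otherwise it is a row of independent bits, all fair except that bit $i$ has mean $3/4$.

Stop at time one unless the first observation is a label. If it is label $i$, run a detector for the known law $P_i$ with ARL at least $b^3$. This shows that $\DA(b)\leq C\log b$.

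On the other hand, $Q\leq4P_i$, so Lemma~\ref{lem:lower} applies with $r=3m$. If $48m^2\leq b$, it gives a test $\chi$ on at most $2b$ observations with size at most $1/8$. With probability at least $1/2$, no label appears. Given this event, the likelihood ratios of the $P_i$ relative to $Q$ are bounded and have mean one, and they are independent under $Q$. Bessel's inequality then gives $\liminf_i\E_{P_i}[\chi]\geq\E_Q[\chi]/2\geq1/4$, a contradiction. Hence $\mlog(b)>\sqrt{b/48}$.
\end{example}

\section{Gaussian models: a formula in terms of ordinary tests}\label{sec:gauss}

In this section $\cQ=\{Q\}$ with $Q=N(0,I_p)$, and $\cP$ is any class of laws $N(\theta,I_p)$.

\begin{theorem}[Known post-change mean]\label{thm:gauss}
Up to universal constant factors, $\DA(b)$ equals the least $m$ for which there is a cover $\cP=\bigcup_{s\geq1}\cP_s$ with
\begin{equation}\label{eq:gcover}
\beta(jm;\cP_s)\leq(s/j)^j\qquad\text{for all integers }s<j\leq2^sb/m.
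\end{equation}
\end{theorem}

In view of Proposition~\ref{prop:strong}, the ARL problem at scale $b$ is therefore governed by e-detector problems at much higher scales. The theorem rests on the following equivalence.

\begin{proposition}[Training and error exponents]\label{prop:root}
There are universal $h_0\in(0,1/e)$ and $C_0\in\N$ such that, for $\cP'\subseteq\cP$, $j,m\in\N$, and $0<h\leq h_0$:
\begin{itemize}
\item[\textup{(a)}] $\alpha(jm,m;\cP')\leq h$ implies $\beta(C_0jm;\cP')\leq h^j$;
\item[\textup{(b)}] $\beta(jm;\cP')\leq h^j$ implies $\alpha(C_0jm,C_0m;\cP')\leq h$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $F:\cX^n\to[0,1]$ and $\eta\in(0,1)$. Under any Gaussian location law, \eqref{eq:borell} and Markov's inequality give
\begin{equation}\label{eq:sym}
\begin{aligned}
\E[F]\geq1/2&\ \Longrightarrow\ \Pr(\kappa^nF<\sqrt\eta)\leq2\eta^{1/6},\\
\E[F]\leq\eta&\ \Longrightarrow\ \Pr(\kappa^nF\geq\sqrt\eta)\leq\sqrt\eta.
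\end{aligned}
\end{equation}
We take $h_0$ small enough for the numerical inequalities below.

(a) Let $\chi$ be the trained test. Replace $\chi(y,\cdot)$ by $\1\{\kappa^m\chi(y,\cdot)\geq\sqrt h\}$. The new test has size at most $\sqrt h$ by Markov's inequality. For every $y$, it accepts under $Q$ with probability at most $2h^{1/6}$.

Apply it to $j$ fresh blocks with the same training sample, and reject if at least half of them reject. Let $F$ be the acceptance indicator, a function of $3jm$ observations. Then $\E_P[F]\geq1-2\sqrt h\geq1/2$ on $\cP'$, while
\[
\E_Q[F]\leq2^j(2h^{1/6})^{j/2}\leq h^{j/24}.
\]
Now reject when $\kappa^{3jm}F<h^{j/48}$. By \eqref{eq:sym}, this test has power at least $1/2$ and size at most $2h^{j/144}$. A fixed number of applications of Lemma~\ref{lem:square} reduces the size to $h^j$.

(b) Put $n=2jm$ and $a=(j/12)\log(1/h)\geq3$. By \eqref{eq:sym}, there is an event $A$ depending on $n$ observations such that $Q(A)\leq e^{-a}$ and $P(A)\geq1-e^{-a}$ on $\cP'$.

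Interpolate the partial sums by independent Brownian bridges. The resulting path $B$ is a Brownian motion under $Q$. Under $P=N(\theta,I_p)$ it equals $t\theta+W_t$ for a Brownian motion $W$. Let $f=\1_A+e^{-a}$. Martingale representation under $Q$ gives a predictable process $u$, not depending on $\theta$, with
\[
\log\frac f{\E_Q[f]}=\int_0^nu_t\cdot dB_t-\frac12\int_0^n\|u_t\|^2\,dt.
\]
On $A$ the left side is at least $a-\log2$. Under $P$, the exponential supermartingale inequality gives
\[
P\Bigl(\int_0^nu_t\cdot dW_t-\frac14\int_0^n\|u_t\|^2\,dt\geq\frac a4\Bigr)\leq e^{-a/8}.
\]
Let $\bar u=n^{-1}\int_0^nu_t\,dt$. With $P$-probability at least $1-2e^{-a/8}$, concavity therefore yields
\[
\bar u\cdot\theta-\frac{\|\bar u\|^2}4
\geq\frac1n\int_0^n\Bigl(u_t\cdot\theta-\frac{\|u_t\|^2}4\Bigr)dt\geq\frac a{2n}.
\]
Set $v=\bar u/\|\bar u\|$, using a fixed unit vector where this is undefined. The last display implies $v\cdot\theta\geq\sqrt{a/(2n)}$.

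Reject when $m$ fresh observations satisfy $v\cdot\sum_iZ_i\leq0$, and average over the bridges. This trained test has power exactly $1/2$ and size at most $2e^{-a/8}+e^{-ma/(4n)}\leq3h^{1/96}$. Lemma~\ref{lem:square} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\ell=\lceil1/h_0\rceil$ and $M=C_0\ell m$. For $s<j\leq2^sb/M$, apply Proposition~\ref{prop:root} with $\ell j$ in place of $j$ and $h=s/(\ell j)$. It shows that either of \eqref{eq:cover} and \eqref{eq:gcover} at block length $m$ implies the other at block length $M$. Theorem~\ref{thm:main} gives the result.
\end{proof}

\begin{corollary}[Loss of a signal with unknown direction]\label{cor:sphere}
Let $\cP=\{N(\theta,I_p):\|\theta\|=1\}$ and $b\geq\max(p,2)$. Then
\[
\DA(b)\asymp\log b+p^{1/3},\qquad \De(b)\asymp\log b+\sqrt{p\log b}.
\]
\end{corollary}

\begin{proof}
We first record two standard testing bounds \citep[cf.][]{baraud2002}. Rejecting when $\|\sum_{i\leq n}X_i\|^2\leq np$ has power at least $1/2$. Its size is at most $e^{pt^2-nt/2}$ for $0\leq t\leq1/2$, by Chernoff's bound. Hence
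\begin{equation}\label{eq:sphere-up}
\beta(n;\cP)\leq\exp\bigl(-\min\{n/8,\,n^2/(16p)\}\bigr).
\end{equation}
Conversely, the KL divergence from $Q^n$ to a single null is $n/2$. Its divergence to the uniform mixture over $\theta\in\{\pm p^{-1/2}\}^p$ is at most $n^2/(4p)$, because $\log\cosh x\geq x^2/2-x^4/12$. By data processing, $\beta(n;\cP)\leq h$ requires
\begin{equation}\label{eq:sphere-low}
\tfrac12\log(1/h)-\log2\leq\min\{n/2,\,n^2/(4p)\}.
\end{equation}

The rate for $\De$ now follows from Proposition~\ref{prop:strong}. For its lower bound, either $m_0\geq b^{2/3}$, which suffices since $b\geq p$, or \eqref{eq:sphere-low} applies with $h=b^{-1/3}$. Bounded values of $b$ are absorbed by the constants.

For the upper bound on $\DA$, take $s=\lceil p^{1/3}\rceil$, $\cP_s=\cP$, and $m=\lceil8(s+\log b)\rceil$. If $j\leq2^sb$, then $m/8\geq\log j$ and $jm^2/(16p)\geq j/s$. Thus \eqref{eq:sphere-up} gives \eqref{eq:gcover}.

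For the lower bound, let $m=\mlog(b)$. By Cauchy--Schwarz, every test on $m$ observations with power at least $1/2$ has size at least $e^{-m}/4\geq e^{-3m}$ at each null. Lemma~\ref{lem:lower} with $r=3m$ gives $m\geq(\log b)/4$. If $48m^2>b$, then $m\geq cp^{1/3}$. Otherwise $\alpha(48m^2,m;\cP)\leq1/8$. Lemma~\ref{lem:square} and Proposition~\ref{prop:root}(a), with $j=48m$, then give $\beta(Cm^2;\cP)\leq e^{-48m}$. By \eqref{eq:sphere-low}, $m\leq Cm^4/p$, so again $m\geq cp^{1/3}$. Theorem~\ref{thm:main} transfers these bounds to $\DA(b)$.
\end{proof}

\section{Minimax rates on finite alphabets}\label{sec:discrete}

Let $[N]=\{1,\ldots,N\}$, and let $u$ be the uniform law on $[N]$. We use three results from distribution testing.

\begin{itemize}
\item[(F1)] Fix $\eta>0$. For every law $\mu$ on $[N]$ and $C\sqrt N\leq m\leq N$, there is a test on $m$ observations of $\mu$ against $\{\nu:\|\nu-\mu\|_1\geq\eta\}$ with both errors at most $e^{-cm^2/N}$ \citep{dgpp2018}.
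\item[(F2)] Fix a sufficiently small $\eta\in(0,1)$. Distinguishing $\mu=\nu$ from $\|\mu-\nu\|_1\geq\eta$ with errors at most $1/3$, using $m_1$ draws from $\mu$ and $m_2$ from $\nu$, requires $m_2\geq cN/\sqrt{\max(m_1,N^{2/3})}$ \citep[Theorem~1]{bv2015}.
\item[(F3)] There are constants $0<\eta_0<\eta_1\leq1$ such that distinguishing $\|\mu-u\|_1\leq\eta_0$ from $\|\mu-u\|_1\geq\eta_1$ with errors at most $1/3$ requires $cN/\log N$ observations \citep{vv2011,canonne2022}.
\end{itemize}

\begin{theorem}[Polynomial gaps on finite alphabets]\label{thm:discrete}
Fix $a\geq2$. Let $N$ be a sufficiently large multiple of four, and let $N^2\leq b\leq N^a$. Constants may depend on $a$ and on the fixed separations.
\begin{itemize}
\item[\textup{(a)}] If $\cP$ and $\cQ$ are any classes on $[N]$ at $\ell_1$-distance at least a fixed $\varepsilon>0$, then $\DA(b)\leq CN^{2/3}$.
\item[\textup{(b)}] Let $\cP=\{\mu:\|\mu-u\|_1\leq\eta_0/2\}$ and $\cQ=\{\nu:\|\nu-u\|_1\geq\eta_1/2\}$. Then
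\[
\frac{cN^{2/3}}{(\log N)^{4/3}}\leq\DA(b)\leq CN^{2/3},\qquad
\frac{cN}{\log N}\leq\De(b)\leq CN\log N.
\]
\item[\textup{(c)}] On $[N]^2$, let $\cP=\{\mu\otimes\mu\}$ and $\cQ=\{\mu\otimes\nu:\|\mu-\nu\|_1\geq\varepsilon\}$, where $\mu,\nu$ range over all laws on $[N]$ and $\varepsilon=\eta/2$ with $\eta$ as in \textup{(F2)}. Then
\[
\frac{cN^{3/5}}{\log N}\leq\DA(b)\leq CN^{3/5},\qquad
cN^{2/3}\leq\De(b)\leq CN^{2/3}\log N.
\]
\end{itemize}
\end{theorem}

The upper bounds adapt the $\ell_2$ test of \citet{chan2014}, the symbol splitting of \citet{dk2016}, and the testing-by-learning method of \citet{adk2015}. We need versions whose power holds for every training sample.

\begin{lemma}[An $\ell_2$ test]\label{lem:l2}
Let $0<\Delta_0\leq\Sigma_0$. There is a test on $2+\lceil C\sqrt{\Sigma_0}/\Delta_0\rceil$ draws from $\mu\otimes\nu$ with the following properties. It rejects with probability at least $0.9$ whenever $\|\mu-\nu\|_2^2\geq\Delta_0$. It rejects with probability at most $0.1$ whenever $\|\mu-\nu\|_2^2\leq\Delta_0/4$ and $\|\mu\|_2^2+\|\nu\|_2^2\leq\Sigma_0$.
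\end{lemma}

\begin{proof}
Put $\Delta=\|\mu-\nu\|_2^2$ and $\Sigma=\|\mu\|_2^2+\|\nu\|_2^2$. Estimate them by the U-statistics with kernels $\langle e_X-e_Y,e_{X'}-e_{Y'}\rangle$ and $\1\{X=X'\}+\1\{Y=Y'\}$, where $e_x$ is a coordinate vector. Both kernels have second moment at most $C\Sigma$. Their first-order projections have variances at most $2\Delta\sqrt\Sigma$ and $\Sigma^{3/2}$. With $m$ draws, therefore,
\[
\Var\widehat\Delta\leq C\Bigl(\frac{\Delta\sqrt\Sigma}m+\frac\Sigma{m^2}\Bigr),\qquad
\Var\widehat\Sigma\leq C\Bigl(\frac{\Sigma^{3/2}}m+\frac\Sigma{m^2}\Bigr).
\]
Reject if $\widehat\Sigma>2\Sigma_0$ or $\widehat\Delta>\Delta_0/2$. Chebyshev's inequality proves both claims. For the power, use $\widehat\Sigma$ when $\Sigma\geq4\Sigma_0$ and $\widehat\Delta$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Put $\rho=2/3$ in (a) and (b), and $\rho=3/5$ in (c). The upper bounds in (b) are instances of those proved for (a).

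\emph{Short training.}
Let $c_i$ count symbol $i$ among $n$ training draws from $\mu$. Split symbol $i$ at random into $1+c_i$ equally likely pieces, and mark split laws by a star. The new alphabet has size $n'=n+N$, and $\ell_1$-distances are preserved. Also,
\begin{equation}\label{eq:split}
\E\|\mu^*\|_2^2=\sum_i\mu_i^2\,\E\frac1{1+c_i}\leq\frac1{n+1}.
\end{equation}

In (c), take $n\leq N$ and split both fresh streams. Apply Lemma~\ref{lem:l2} with $\Delta_0=\varepsilon^2/(2N)$ and $\Sigma_0=20/n$. This uses at most $CN/\sqrt n$ fresh pairs. The power is at least $0.9$ for every training sample, and the size is at most $0.2$ by \eqref{eq:split}.

In (a), take $n=\lceil160N/\varepsilon^2\rceil$ and $\widehat\mu_i=(1+c_i)/n'$, so that $\widehat\mu^*$ is uniform. Reject outright if $\widehat\mu$ is within $\ell_1$-distance $\varepsilon/2$ of $\cQ$. Otherwise compare the split fresh stream with simulated draws from $\widehat\mu^*$, using $\Delta_0=\varepsilon^2/(4n')$ and $\Sigma_0=3/n'$. This takes at most $C\sqrt N$ fresh observations and always has power at least $0.9$. By \eqref{eq:split}, the quantity
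\[
n'\|\mu^*-\widehat\mu^*\|_2^2=n'\|\mu^*\|_2^2-1
\]
has mean at most $N/n$. It is therefore at most $\varepsilon^2/16$ with probability at least $0.9$. On that event $\|\mu-\widehat\mu\|_1\leq\varepsilon/4$, and the null conditions of Lemma~\ref{lem:l2} hold. The size is again at most $0.2$.

A majority vote of $J$ independent copies has size at most $e^{-J/6}$ and power at least $1/2$ for all training data. In (a), any $J\leq N^{1/6}$ needs at most $CJN$ training and $CN^{2/3}$ fresh observations. In (c), take $J\leq N^{1/10}$ and $n=\lfloor J^2N^{4/5}\rfloor$. This needs at most $J^3N^{4/5}$ training and $CN^{3/5}$ fresh observations. Choosing the largest affordable $J$ gives, in both cases,
\begin{equation}\label{eq:early}
\alpha(t,m;\cP)\leq CN^{3\rho-1}/t\qquad(1\leq t\leq N^6,\ m\geq CN^\rho).
\end{equation}
A trained test is also an ordinary test on all its observations. Taking instead $J=\lceil6\log b\rceil$, with $n=\lfloor N^{2/3}\rfloor$ in (c), proves the upper bounds on $\De$ by Proposition~\ref{prop:strong}.

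\emph{Long training.}
Let $t>N^6$ and $C\sqrt N\leq m\leq N$. Let $\widetilde\mu$ be the mixture of the empirical training law and $u$, with weights $1-1/m$ and $1/m$. By Hoeffding's inequality, $\widetilde\mu\geq(1-1/m)\mu$ except with probability $Ne^{-2t/N^4}$. On this event, $\mu^m\leq4\widetilde\mu^m$ and $\|\mu-\widetilde\mu\|_1\leq2/m$.

Use (F1) for $\widetilde\mu$ at distance $\varepsilon/2$. In (a), also reject if $\widetilde\mu$ is within $\varepsilon/2$ of $\cQ$. In (c), test both streams and reject if either test rejects. By the triangle inequality, the power requirement holds for every training sample. Hence
\begin{equation}\label{eq:late}
\alpha(t,m;\cP)\leq8e^{-cm^2/N}+Ne^{-2t/N^4}.
\end{equation}

Now take $s=\lceil N^{2\rho-1}\rceil$, $\cP_s=\cP$, and $m=\lceil C'N^\rho\rceil$ with $C'$ large. If $jm\leq N^6$, the bound \eqref{eq:early} at $t=jm$ is at most $s/j$. If $N^6<jm\leq2^sb$, the bound \eqref{eq:late} is at most $1/j$ for large $N$. Thus \eqref{eq:cover} holds, and Theorem~\ref{thm:main} gives $\DA(b)\leq CN^\rho$.

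\emph{Lower bounds.}
For a law $\mu'$ on the second half of $[N]$, let $\mu$ be the equal mixture of $\mu'$ and the uniform law on the first half. One draw from $\mu'$ suffices to simulate one from $\mu$. This embedding halves $\ell_1$-distances and maps the uniform law to $u$. Let $\cP'$ consist of the nulls built from such laws $\mu$.

Following \citet{paninski2008}, pair the symbols in the first half. For $z\in\{\pm1\}^{N/4}$, obtain $\nu_z$ from $\mu$ by multiplying the masses in pair $i$ by $1+z_i$ and $1-z_i$. Then $\nu_z\in\cQ$ in (b), and $\mu\otimes\nu_z\in\cQ$ in (c). With $z$ uniform, the likelihood ratio of the $m$-sample mixture has null second moment
\[
\E_{z,z'}\bigl(1+2\langle z,z'\rangle/N\bigr)^m\leq e^{m^2/(2N)}.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:lower} applies to $\cP'$ with $m=\mlog(b)$ and $r=2+\lceil m^2/N\rceil$. We may assume $m\leq N^{2/3}$, so that $16rm\leq b$. We obtain a trained test with $16rm$ training observations and size at most $1/8$ on $\cP'$.

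In (b), feed it draws from the embedding of an unknown law. A constant number of repetitions solves the problem in (F3) on $N/2$ symbols. Thus $rm\geq cN/\log N$, which gives $m\geq cN^{2/3}/(\log N)^{1/3}$.

In (c), let $\mu,\nu$ be the embeddings of two unknown laws $\mu',\nu'$. Train on $\mu\otimes\mu$ and test on $\mu\otimes\nu$. A constant number of repetitions solves the problem in (F2), with $m_1\leq Crm$ and $m_2\leq Cm$. Thus either $m\geq cN^{2/3}$ or $rm^3\geq cN^2$. In both cases $m\geq cN^{3/5}$.

Assumption (R) holds with $K\leq2\log N$, so $\Lambda\leq C\log N$. Theorem~\ref{thm:main} now gives the lower bounds on $\DA$. Finally, in Proposition~\ref{prop:strong}, either $m_0>b/8$ or the test has size at most $1/8$. Applying (F2) and (F3) through the same embedding gives the lower bounds on $\De$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What the weak class adds}

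Proposition~\ref{prop:strong} and Theorem~\ref{thm:main} put the two detector classes in common terms. A strong e-detector needs a test whose size is $m/b$ without any training. A weak e-detector needs a sequence of tests whose total size falls below $\log(km/b)$ at some horizon. Under (G) or (R), and up to the factor $C\Lambda$, the weak class offers nothing further. Although weak e-detectors do not form a convex set, the schemes meeting \eqref{eq:budget} at prescribed horizons $k(P)$ do.

\subsection{Consequences for minimax claims}

The lower bound in Proposition~\ref{prop:strong} uses only deterministic horizons. The last column of Table~\ref{tab:rates} therefore also applies to all rules with $P(T\leq n)\leq n/b$, including the moderate e-detectors of \citet{ramdas2026c}. For large $p$ or $N$ and polynomial $b$, no such rule is rate-optimal among ARL-valid rules in these models. This happens even for the compact convex null of Theorem~\ref{thm:discrete}(b).

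The faster rules achieve their rates by accepting many early false alarms, and we do not recommend them for use. They show that a minimax claim with an unknown pre-change law must either restrict early alarms or use the benchmark \eqref{eq:cover}.

\subsection{Limitations}

Our results concern i.i.d.\ observations and Lorden's criterion, and we have not optimized constants. We do not know whether the term $\log\DA(b)$ in $\Lambda$ can be removed under (R). Theorem~\ref{thm:gauss} is proved only for a single post-change mean.

\section{Conclusion}

For Gaussian location models, and up to a logarithm on finite alphabets, the optimal delay under ARL control is determined by how quickly tests improve with pre-change training data. The optimal delay of a strong e-detector is determined by tests that have no training data. The two can differ by a polynomial factor in standard composite problems.

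\end{document}
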